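# When Can Rational Closure Be Extended Tractably beyond DL-Lite? An Axiomatic Dichotomy for Defeasible Horn Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Rational Closure (RC), the individuals of a defeasible DL-Lite ABox can all be as typical as possible at once. In richer Horn Description Logics they compete, and a semantics must resolve the competition. We determine when some rational, name-independent resolution is tractable.

We consider all consequence relations on Boolean combinations of Conjunctive Queries (CQs) that satisfy the KLM postulates with Rational Monotonicity, are invariant under renaming of individuals, and agree with RC when there is no competition. They are exactly the relations that compare models by a monotone preference on the numbers of exceptional individuals of each rank.

For every defeasible ontology in $\mathcal{ELHI}_\bot$ with transitive roles, either one of these relations answers every CQ in polynomial time in data complexity, or a single CQ is NP-hard under all of them, with respect to Turing reductions. The separating criterion is decidable. Moreover, for one fixed ontology whose axioms lie in both OWL 2 EL and OWL 2 RL, instance checking is coNP-hard under every such relation, even if Rational Monotonicity is not required.

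## 1 Introduction

*Rational Closure* (RC) [16] draws conclusions from statements such as "birds usually fly" while respecting the postulates of Kraus, Lehmann and Magidor (KLM) [14]. In *Description Logics* (DLs), it sorts objects into ranks according to how exceptional they are [5, 10]. To reason about data, one presumes that each named individual has the lowest possible rank.

Casini and Straccia [8] showed that in $\textit{DL-Lite}_{horn}^{\mathcal H}$ all individuals can have their lowest rank simultaneously. Their procedure for answering *Conjunctive Queries* (CQs) rests on this *unique extension property*. They ask whether their results carry over, at classical cost, to the Horn DLs behind OWL 2 RL.

In those logics the property fails: one individual may be typical only at the expense of another. The question therefore depends on the choice of a semantics. One can serve the individuals in a fixed order [7], but then the answers depend on their names. One can keep what holds under all minimal choices [6, 10], but then Rational Monotonicity is lost. A hardness result for any particular proposal would leave open whether a better one exists.

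We therefore quantify over the semantics. Call a consequence relation *admissible* if it is rational in the KLM sense, ignores the names of individuals, and agrees with RC on every premise that has a unique extension. The postulates apply to Boolean combinations of CQs, while complexity is always data complexity over ordinary ABoxes. For ontologies in $\mathcal{ELHI}_\bot$ with transitive roles, we prove the following.

1. The admissible relations are exactly those that count exceptional individuals by rank (Theorem 1).
2. The obstacle to tractability is a kind of finite ABox that we call a *stalemate*. If the ontology has none, some admissible relation answers every CQ in polynomial time, using linear programming and a classical reasoner (Theorems 2 and 3).
3. If the ontology has a stalemate, one CQ is NP-hard, with respect to Turing reductions, under every admissible relation (Theorem 4).
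4. It is decidable whether there is a stalemate. If there is none, a tractable relation can be constructed (Theorem 3).
5. For one fixed ontology in the intersection of OWL 2 EL and OWL 2 RL, instance checking is coNP-hard even for the relations that satisfy all our postulates except Rational Monotonicity (Theorem 6).

So, unless P = NP, the answer to the question of [8] is negative for the language as a whole under every such semantics. Among admissible semantics, we identify exactly the ontologies for which it is positive.

Section 2 fixes notation and Section 3 introduces the postulates. Section 4 gives the algorithm, and Section 5 the lower bounds and the dichotomy. Sections 6 and 7 discuss related work and open problems. The proofs are in the appendixes.

## 2 Background

> **Overview:** We recall Horn ontologies and their ranks, and describe the models of an ABox by assignments of types to individuals.

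### 2.1 Defeasible Horn Ontologies

A *role* is a role name $P$ or its inverse. *Concepts* are given by
$$C ::= \top \mid A \mid C\sqcap C \mid \exists R.C .$$
A *TBox* $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$, $C\sqsubseteq\bot$, $R\sqsubseteq S$ and $\mathrm{trans}(P)$. A *DBox* $\mathcal D$ is a finite set of *Defeasible Inclusions* (DIs) $C\rightsquigarrow D$, read "a $C$ is usually a $D$".

A *Horn ontology* is a pair $\mathcal O=\langle\mathcal T,\mathcal D\rangle$. This covers defeasible $\textit{DL-Lite}_{horn}^{\mathcal H}$ and $\mathcal{EL}_\bot$. It does not cover functional roles, role chains or nominals.

An *ABox* is a finite non-empty set of assertions $a{:}A$ and $(a,b){:}P$. It is *consistent* if it has a common model with $\mathcal T$. ABoxes and queries may use names that do not occur in $\mathcal O$. We make the unique name assumption. Models of $\mathcal T$ are closed under disjoint union.

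**Proposition 1** (standard; see [18]). *Let $\mathcal A$ be a consistent ABox, possibly with complex assertions $a{:}C$. Then $\langle\mathcal T,\mathcal A\rangle$ has a universal model, which maps homomorphically into every model, preserving individuals. For a fixed TBox and a fixed set of complex concepts, consistency and entailment of a fixed CQ are decidable in polynomial time.*

### 2.2 Ranks and Profiles

We assume that $\mathcal O$ has been processed by the ranking procedure of [5], and that the resulting TBox is satisfiable. Then $\mathcal D$ is partitioned into non-empty sets $\mathcal D_0,\dots,\mathcal D_n$.

An element of a model of $\mathcal T$ *respects* $C\rightsquigarrow D$ if it is outside $C$ or inside $D$. Its *rank* is the least $i\le n+1$ such that it respects all DIs in $\mathcal D_i\cup\dots\cup\mathcal D_n$. The ranking procedure guarantees that a DI lies in $\mathcal D_i$ exactly when $i$ is the least possible rank of an instance of its antecedent. Let $K$ be the largest rank of any element. All the ranks $0,\dots,K$ then occur.

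For a finite non-empty set $N$ of individuals, a *world* is a model of $\mathcal T$ that interprets $N$. Its *profile* is the map $\rho:N\to\{0,\dots,K\}$ giving the rank of each individual. Profiles are ordered pointwise. By taking disjoint unions, every such map is the profile of some world.

The *exception vector* of a profile is $e=(e_1,\dots,e_K)$, where $e_j$ is the number of individuals of rank at least $j$. We write $\le$ for the componentwise order on vectors.

**Remark 1.** In a ranked model in the sense of [5, 8], an element of height $i$ has rank at most $i$, by induction on $i$. Conversely, a world becomes a ranked model, with heights equal to ranks, once we add disjoint models containing an instance of least rank of each antecedent. Minimising heights therefore amounts to minimising profiles. We call *sceptical* the semantics that accepts what holds in all worlds of the premise with a minimal profile.

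In [8], queries are evaluated in a disjoint union of all models. This matters only for query components not connected to an individual, which we evaluate in the world itself. Our lower bounds remain valid if such queries are removed from the language.

### 2.3 Types and Configurations

Let $\Gamma$ be the set of subconcepts of $\mathcal O$, together with $\exists R.C$ for every subconcept $\exists S.C$ and every role $R$ over the role names of $\mathcal O$.

The *type* of an element of a model of $\mathcal T$ is the set of concepts in $\Gamma$ that it satisfies. A type $t$ determines a rank, and so a contribution $e(t)\in\{0,1\}^K$ to the exception vector. A pair $(t,t')$ of types is *$R$-compatible* if some model of $\mathcal T$ has an $R$-edge from an element of type $t$ to one of type $t'$. Types and compatibility are computable, since $\mathcal{SHI}$ is decidable. For a role outside $\mathcal O$, all pairs are compatible.

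The *configuration* of a world maps each individual to its type. We identify it with the set of *facts* $a{:}C$, with $C\in\Gamma$, that hold in the world. Configurations are thus ordered by $\subseteq$. We write $\mathrm{Conf}(\mathcal A)$ for the configurations of the worlds satisfying $\mathcal A$, and $e(h)$ for the exception vector of a configuration $h$.

**Lemma 1.** *A map $h$ from the individuals of $\mathcal A$ to types is in $\mathrm{Conf}(\mathcal A)$ iff*

1. *$A\in h(a)$ whenever $a{:}A\in\mathcal A$ and $A\in\Gamma$; and*
2. *$(h(a),h(b))$ is $P$-compatible whenever $(a,b){:}P\in\mathcal A$.*

In particular, the configurations of a disjoint union of ABoxes are the tuples of configurations of its parts.

## 3 Admissible Closures

> **Overview:** Section 3.1 states the postulates and determines all the relations that satisfy them. Section 3.2 introduces stalemates.

### 3.1 Postulates and Representation

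A *sentence over $N$* is a Boolean combination of Boolean CQs whose individuals lie in $N$. ABoxes and facts $a{:}C$ are sentences. So is the statement $\chi_\rho$ that the profile is $\rho$. Satisfiability and $\models$ refer to worlds.

A *closure* for $\mathcal O$ consists of a binary relation $\mid\!\sim_N$ on the sentences over $N$, for each $N$. We usually omit the subscript. A tuple $\mathbf a$ is an *answer* to a CQ $q$ over $\mathcal A$ if $\mathcal A\mid\!\sim q(\mathbf a)$, where $N$ is the set of individuals of $\mathcal A$.

**Definition 1** (Admissible closure). A closure is *admissible* if it satisfies the following four postulates.

- **(P) Preferentiality** [14]:
  - $\varphi\mid\!\sim\varphi$ (Reflexivity);
  - equivalent premises have the same consequences (Left Equivalence);
  - $\varphi\mid\!\sim\psi$ and $\psi\models\psi'$ imply $\varphi\mid\!\sim\psi'$ (Right Weakening);
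  - $\varphi\mid\!\sim\psi$ and $\varphi\mid\!\sim\psi'$ imply $\varphi\mid\!\sim\psi\wedge\psi'$ (And) and $\varphi\wedge\psi\mid\!\sim\psi'$ (Cautious Monotonicity);
  - $\varphi\mid\!\sim\psi$ and $\varphi'\mid\!\sim\psi$ imply $\varphi\vee\varphi'\mid\!\sim\psi$ (Or).
- **(RM) Rational Monotonicity** [16]: if $\varphi\mid\!\sim\psi$ and not $\varphi\mid\!\sim\neg\varphi'$, then $\varphi\wedge\varphi'\mid\!\sim\psi$.
- **(An) Anonymity**: for every bijection $\sigma:N\to N'$, we have $\varphi\mid\!\sim_N\psi$ iff $\sigma\varphi\mid\!\sim_{N'}\sigma\psi$.
- **(Con) Conservativity**: if the profiles of the worlds of $\varphi$ have a pointwise least element $\rho$, then $\varphi\mid\!\sim\psi$ iff $\varphi\wedge\chi_\rho\models\psi$.

Postulate (Con) prescribes the semantics of [8] for every premise with a unique extension.

**Definition 2** (Counting closure). For each value of $|N|$, let $\preceq$ be a total preorder on the exception vectors of $|N|$ individuals. Assume that it is *monotone*: $u\le v$ and $u\ne v$ imply $u\prec v$.

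A world of $\varphi$ is *optimal* if its exception vector is $\preceq$-minimal among those of the worlds of $\varphi$. Its configuration is then called optimal too. The associated *counting closure* puts $\varphi\mid\!\sim\psi$ iff $\psi$ holds in all optimal worlds of $\varphi$.

**Theorem 1.** *A closure for a Horn ontology is admissible iff it is a counting closure.*

For $K=1$ there is thus exactly one admissible closure. For $K\ge2$ there are uncountably many. Their preorders need not be additive or computable, and need not be related for different $|N|$.

**Remark 2.** Each of three familiar semantics misses one postulate when $K\ge1$.

- Classical entailment misses (Con), and is tractable.
- Comparing profiles lexicographically along a fixed order of the names, in the spirit of [7], misses (An). It is tractable too. Indeed, "$a$ has rank at most $i$" is a Horn condition: assert $a{:}\delta_i$, and add $\delta_i\sqcap C\sqsubseteq D$ for the DIs in $\mathcal D_i\cup\dots\cup\mathcal D_n$. The ranks can then be fixed one by one with consistency tests.
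- The sceptical semantics misses (RM). It is not a counting closure, since it does not prefer the profile $(1,0,0)$ to $(0,1,1)$.

### 3.2 Stalemates

An *additive order* is a translation-invariant total preorder on $\mathbb Z^K$ in which every unit vector is strictly above $0$. It is monotone, so it defines an admissible closure. We write $u\approx v$ when $u\preceq v\preceq u$.

Every *weight vector* $w\in\mathbb Q_{>0}^K$ gives an additive order, by comparing $w\cdot u$ with $w\cdot v$. Another example is the *lexicographic* order, which compares $e_K$ first, then $e_{K-1}$, and so on.

**Definition 3** (Decisive order, stalemate). An additive order is *decisive* for $\mathcal O$ if every consistent ABox has a $\subseteq$-least optimal configuration. A consistent ABox is a *stalemate* if there is no weight vector for which it has a $\subseteq$-least optimal configuration.

An ontology with the unique extension property has no stalemate. By Remark 2, the worlds with the least profile are described by a Horn knowledge base, and its universal model gives the least optimal configuration.

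**Example 1.** The following ontology is used in [8, Section 3.2] to illustrate multiple extensions. Here $A,B,C,D$ are concept names.
$$\mathcal T=\{C\sqcap D\sqsubseteq\bot\},\qquad \mathcal D_0=\{A\rightsquigarrow C,\ B\rightsquigarrow C\},\qquad \mathcal D_1=\{A\sqcap\exists P.C\rightsquigarrow D\}.$$
Consider the ABox $\{a{:}A,\ b{:}A,\ (a,b){:}P,\ (b,a){:}P\}$. At most one individual can have rank 0, and the other can then have rank 1. For any weights, the optimal configurations are those with these two ranks. None of them is fixed by swapping $a$ and $b$, whereas a least one would be. So this ABox is a stalemate. ∎

**Example 2.** Let
$$\mathcal T=\{\mathit{Penguin}\sqsubseteq \mathit{Bird},\ \ \mathit{Penguin}\sqcap \mathit{Flies}\sqsubseteq\bot,\ \ \mathit{Wild}\sqcap\exists \mathit{fedBy}.\mathit{Paid}\sqsubseteq\bot\},$$
$$\mathcal D_0=\{\mathit{Bird}\rightsquigarrow \mathit{Flies},\ \mathit{Keeper}\rightsquigarrow \mathit{Paid}\},\qquad \mathcal D_1=\{\mathit{Penguin}\rightsquigarrow \mathit{Wild}\}.$$
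The ABox $\{a{:}\mathit{Penguin},\ b{:}\mathit{Keeper},\ (a,b){:}\mathit{fedBy}\}$ has two minimal profiles. Either $a$ is wild and the exception vector is $(2,0)$, or $b$ is paid and the vector is $(1,1)$. So the unique extension property fails, and the weight vector $(1,1)$ is not decisive. The lexicographic order, however, is decisive (Appendix B). ∎

Linear programming duality gives the form in which we use stalemates.

**Lemma 2.** *Let $\mathcal U$ be a stalemate and $h\in\mathrm{Conf}(\mathcal U)$. There are $k\ge1$ and $g_1,\dots,g_k\in\mathrm{Conf}(\mathcal U)$ with*
$$e(g_1)+\dots+e(g_k)\le k\,e(h),$$
*such that either the two sides differ or $h\not\subseteq g_1$.*

## 4 Query Answering

> **Overview:** Section 4.1 answers CQs under a decisive order by linear programming. Section 4.2 shows that, without stalemates, an efficiently decidable decisive order exists and can be found.

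### 4.1 Computing the Least Optimal Configuration

For $v\in\mathbb Z^K$, the linear system $\mathrm{LP}(\mathcal A,v)$ has two kinds of unknowns:

- for each individual $a$, a probability distribution $x_a$ on the types allowed for $a$ by condition 1 of Lemma 1;
- for each assertion $\alpha=(a,b){:}P$, a probability distribution $y_\alpha$ on the $P$-compatible pairs.

It requires that the marginals of $y_\alpha$ be $x_a$ and $x_b$, and that
$$\sum_a\sum_t x_a(t)\,e(t)=v .$$
Each configuration $h$ gives a 0/1 solution of $\mathrm{LP}(\mathcal A,e(h))$. Under a decisive order, fractional solutions can do no better.

**Lemma 3.** *Let $\preceq$ be decisive, and let $(x,y)$ be a rational solution of $\mathrm{LP}(\mathcal A,v)$. There is $g\in\mathrm{Conf}(\mathcal A)$ with $e(g)\preceq v$ such that, if $e(g)\approx v$, then $g(a)\subseteq t$ whenever $x_a(t)>0$.*

The proof turns the fractional solution into a configuration of a large symmetric ABox. The least optimal configuration of that ABox is invariant under its symmetries, and so descends to $\mathcal A$. The algorithm never builds the large ABox.

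> **Procedure** Answer$(q,\mathcal A)$
>
> **Input:** a CQ $q$ and a consistent ABox $\mathcal A$ with individuals $N$.
>
> **Output:** the answers to $q$ under the closure of a decisive order $\preceq$.
>
> 1. Let $V$ be the set of $\preceq$-minimal vectors among those $v\in\{0,\dots,|N|\}^K$ for which $\mathrm{LP}(\mathcal A,v)$ is feasible.
> 2. Let $G$ be the set of facts $a{:}C$ such that, for every $v\in V$, the maximum of $\sum_{t\not\ni C}x_a(t)$ over $\mathrm{LP}(\mathcal A,v)$ is $0$.
> 3. Return the classical certain answers to $q$ over $\langle\mathcal T,\mathcal A\cup G\rangle$.

**Theorem 2.** *Let $\preceq$ be a decisive order for a Horn ontology. Then Answer is correct. If $\preceq$ is decidable in polynomial time, then Answer runs in polynomial time for every fixed CQ.*

Like the method of [8], this procedure preprocesses the data and then calls a classical reasoner. The next example shows that real optimisation can be needed.

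**Example 3.** Let $\mathcal T=\{\exists P.X\sqsubseteq X,\ B\sqcap Y\sqsubseteq\bot\}$ and $\mathcal D=\{A\rightsquigarrow X,\ X\rightsquigarrow Y\}$. Here $K=1$, and the only additive order is decisive.

Encode a bipartite graph by asserting $A$ for its left vertices, $B$ for its right vertices, and $P$ for its edges, from right to left. Then $\exists x.X(x)$ is a consequence iff no matching covers the left vertices (Appendix C). So this tractable ontology expresses bipartite matching. ∎

### 4.2 Finding a Decisive Order

The absence of stalemates only says that each ABox has suitable weights of its own. We need one order that serves all ABoxes and can be evaluated efficiently.

**Theorem 3.** *For a Horn ontology $\mathcal O$, the following are equivalent:*

1. *$\mathcal O$ has no stalemate;*
2. *$\mathcal O$ has a decisive order;*
3. *$\mathcal O$ has a decisive order that is specified by finitely many real algebraic numbers and is decidable in polynomial time.*

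*It is decidable whether these conditions hold. If they do, an order as in 3 can be computed from $\mathcal O$.*

## 5 Computational Complexity

> **Overview:** Section 5.1 shows that a stalemate makes every admissible closure hard, which completes the dichotomy. Section 5.2 gives a lower bound that does not assume Rational Monotonicity.

### 5.1 The Case of Admissible Closures

**Theorem 4.** *If a Horn ontology $\mathcal O$ has a stalemate, there is a tree-shaped CQ $q_{\mathcal O}(x)$ whose answering problem is NP-hard in data complexity, with respect to polynomial-time Turing reductions, under every admissible closure for $\mathcal O$.*

A stalemate is defined in terms of weight vectors, while an admissible closure may use an arbitrary monotone preorder. The reduction therefore starts by probing the closure on many copies of the stalemate. It finds a large set of choices that the closure leaves open, and then encodes 3-SAT in them.

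Theorems 1–4 together give the main result.

**Theorem 5** (Dichotomy). *Let $\mathcal O$ be a Horn ontology.*

1. *If $\mathcal O$ has no stalemate, some admissible closure for $\mathcal O$ answers every CQ in polynomial time in data complexity.*
2. *Otherwise, one CQ is NP-hard in data complexity, with respect to Turing reductions, under all admissible closures for $\mathcal O$.*

*It is decidable whether $\mathcal O$ has a stalemate.*

The same tools classify each additive semantics separately.

**Corollary 1.** *Fix a Horn ontology and an additive order decidable in polynomial time. If the order is decisive, every CQ can be answered in polynomial time under its closure. Otherwise some CQ is coNP-hard under many-one reductions.*

Unless P = NP, the ontology of Example 1 thus has no tractable admissible closure. For the ontology of Example 2, the choice of semantics decides the matter. CQ answering is coNP-hard under equal weights and under the sceptical semantics (Appendix D), but polynomial under the lexicographic order.

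### 5.2 The Case of Preferential Closures

Let $\mathcal O^*$ consist of the single DI $A\rightsquigarrow \mathit{On}$ and the TBox
$$\exists P_1.\mathit{On}\sqcap\exists P_2.\mathit{On}\sqcap\exists P_3.\mathit{On}\sqsubseteq\bot,$$
$$\exists \mathit{Val}.\mathit{On}\sqcap\exists \mathit{Prev}.\mathit{Done}\sqsubseteq \mathit{Done},\qquad \mathit{Done}\sqcap \mathit{On}\sqsubseteq\bot .$$
These axioms belong to both OWL 2 EL and OWL 2 RL.

**Theorem 6.** *Under every closure for $\mathcal O^*$ that satisfies (P), (An) and (Con), deciding $\mathcal A\mid\!\sim a{:}\mathit{On}$ is coNP-hard in data complexity, under many-one reductions.*

By Remark 2, neither (An) nor (Con) can be omitted here, unless P = NP.

## 6 Related Work

The closest work is [8], which supplies the unique extension property and the question. RC for ABoxes was developed in [6, 7, 10]. Subsumption under RC is tractable for $\mathcal{EL}_\bot$, where multiple ABox extensions already occur [9].

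Giordano and Theseider Dupré [11] prove $\Pi_2^p$-hardness of a form of minimal entailment in a lightweight DL. Haldimann, Ortiz and Šimkus [12] study the data complexity of a KLM-style semantics with closed predicates, and find hardness for the second level of the polynomial hierarchy together with a tractable fragment. The logic $\mathcal{DL}^N$ [4] preserves tractability outside the RC framework. Each of these results concerns a particular semantics. To our knowledge, lower bounds for all ABox semantics satisfying the postulates, with a matching tractability criterion, are new.

Counting violations is an old idea. It underlies lexicographic closure [15] and the cost-based semantics of [2, 3], whose complexity has been analysed at the level of languages. In Theorem 1, counting follows from the postulates. The permutation argument used there and in Theorem 6 is that of the Suppes–Sen grading principle in social choice [22].

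Classifying single ontologies, with the query quantified, follows Lutz and Wolter [17]. Decisiveness is an analogue of their materialisability. Deriving hardness from an unresolved disjunction goes back to them and to Schaerf [20]. The new step in Theorem 4 is to find such disjunctions for an unknown, non-additive preference.

Our linear system is the basic LP relaxation of a valued constraint satisfaction problem. Kolmogorov, Thapper and Živný [13] characterise its exactness by symmetric fractional polymorphisms, and show that a fractional polymorphism with a semilattice operation in its support suffices. Lemma 3 adapts their symmetrisation idea. We prove it directly because our orders may be irrational or lexicographic, and because we need the least optimum. The description of additive orders by sequences of linear forms is classical; see [19].

## 7 Conclusion and Future Work

**Contribution.** A rational, name-independent extension of RC to competing individuals must count exceptions. For $\mathcal{ELHI}_\bot$ with transitive roles, and unless P = NP, some such extension has tractable CQ answering exactly when the ontology has no stalemate. This condition is decidable and strictly weaker than the unique extension property.

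**Future Work.** Our decision procedure comes with no complexity bound, and we have not determined whether irrational weights are ever needed. We have not classified single ontologies for closures that lack Rational Monotonicity, such as the sceptical one. Functional roles, role chains and nominals also remain to be treated.

# Appendixes

## A Proofs of Section 2: Background

**Proof of Lemma 1.** The conditions are clearly necessary. Suppose that they hold. For each individual $a$, choose a model of $\mathcal T$ with an element of type $h(a)$, and let $a$ denote that element. Let $\mathcal J$ be the disjoint union of these models.

Obtain $\mathcal I$ from $\mathcal J$ by adding the assertions of $\mathcal A$ and closing the roles under the role inclusions and transitivity axioms. We show by induction that every $C\in\Gamma$ has the same extension in $\mathcal I$ and $\mathcal J$. Then $\mathcal I$ is a world of $\mathcal A$ with configuration $h$.

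Concept names are covered by condition 1. The only non-trivial case is that of an element $d$ with an $S$-edge in $\mathcal I$ to some $d'\in C^{\mathcal I}=C^{\mathcal J}$, where $\exists S.C\in\Gamma$. We must show that $d\in(\exists S.C)^{\mathcal J}$.

Call an edge *basic* if it lies in $\mathcal J$ or comes directly from an assertion. The $\mathcal J$-types at the ends of a basic $R$-edge are $R$-compatible. Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions and their inverses. There are two cases.

- The pair $(d,d')$ is a basic $R$-edge with $R\sqsubseteq^*S$. Compatibility puts $\exists S.C$ in the $\mathcal J$-type of $d$.
- For some transitive $R\sqsubseteq^*S$, there is a path from $d$ to $d'$ of basic edges with roles $\sqsubseteq^*R$. Going backwards along it, compatibility puts $\exists R.C$ in the $\mathcal J$-type of every element before $d'$. Hence $d\in(\exists R.C)^{\mathcal J}\subseteq(\exists S.C)^{\mathcal J}$. ∎

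## B Proofs of Section 3: Admissible Closures

We use the representation theorem of Lehmann and Magidor [16]. A relation satisfies (P) and (RM) iff there is a set of states, each labelled with a world and with a level from a totally ordered set, such that:

- among the states satisfying a given sentence, if there are any, some have least level;
- $\varphi\mid\!\sim\psi$ iff $\psi$ holds at all the $\varphi$-states of least level.

The theorem applies because our sentences are closed under Boolean connectives and, being first-order, satisfy compactness.

**Proof of Theorem 1.** A counting closure satisfies (P) and (RM) by the theorem just stated, and it clearly satisfies (An). If $\rho$ is the least profile of $\varphi$, every other profile of $\varphi$ has a different and componentwise larger exception vector. This gives (Con).

Conversely, take an admissible closure, fix $N$, and represent $\mid\!\sim_N$ by states. Let $\alpha$ be satisfiable with $\alpha\models\chi_\rho$. By (Con), $\chi_\rho\mid\!\sim\neg\alpha$ fails. So $\alpha$ holds at some $\chi_\rho$-state of least level. Call this level $\kappa(\rho)$.

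It follows that the least level of any satisfiable $\varphi$ is the minimum of $\kappa(\rho)$ over the profiles $\rho$ of its worlds. Apply this to $\varphi$ and to $\varphi\wedge\neg\psi$. We obtain that $\varphi\mid\!\sim\psi$ iff $\psi$ holds in every world of $\varphi$ whose profile minimises $\kappa$.

For $\rho\neq\rho'$, we have $\kappa(\rho)<\kappa(\rho')$ iff $\chi_\rho\vee\chi_{\rho'}\mid\!\sim\chi_\rho$. By (An), this comparison is invariant under permutations of $N$. If $\kappa(\rho)<\kappa(\rho\sigma)$ for a permutation $\sigma$, then
$$\kappa(\rho)<\kappa(\rho\sigma)<\kappa(\rho\sigma^2)<\cdots,$$
which is impossible because $\sigma$ has finite order. The reverse inequality is excluded in the same way. So $\kappa(\rho)$ depends only on the exception vector of $\rho$.

If $u\le v$ are distinct exception vectors, the corresponding profiles, sorted increasingly, are distinct and pointwise comparable. By (Con), the first has the lower level. So the induced preorder is monotone. By (An), it depends only on $|N|$. ∎

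**Proof of Lemma 2.** Consider the following inequalities in an unknown $w\in\mathbb Q^K$:

- $w_j>0$ for every $j$;
- $w\cdot(e(g)-e(h))\ge0$ for every $g\in\mathrm{Conf}(\mathcal U)$, with strict inequality if $h\not\subseteq g$.

A solution would make $h$ the least optimal configuration, so there is none. By Motzkin's transposition theorem [21], there are non-negative integers $\nu_j$ and $\lambda_g$ with
$$\nu+\sum_g\lambda_g\,(e(g)-e(h))=0,$$
such that some strict inequality has a positive multiplier. List each $g$ exactly $\lambda_g$ times. If $\nu\ne0$, the list is non-empty and the two sides in the lemma differ. Otherwise the list contains some $g$ with $h\not\subseteq g$, which we place first. ∎

**Verification of Example 2.** Fix a consistent ABox and define three sets of individuals:

- $X$ contains the asserted penguins with no asserted feeder that is asserted to be paid;
- $W$ contains $X$ and the individuals asserted to be wild;
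- $Y$ contains all individuals except the asserted penguins and the asserted keepers that feed a member of $W$.

Read the ABox as an interpretation. Make its penguins birds and the members of $X$ wild. Let the birds in $Y$ fly, and make the keepers in $Y$ paid. The result is a world $\mathcal I$.

Only the asserted penguins outside $X$ have rank 2 in $\mathcal I$, and they have rank 2 in every world. So in a lexicographically optimal world all of $W$ is wild, and no individual outside $Y$ has rank 0. All of $Y$ has rank 0 in $\mathcal I$. Hence $\mathcal I$ is optimal, and all of $Y$ has rank 0 in every optimal world. Every optimal world therefore contains $\mathcal I$, whose configuration is thus the least optimal one. ∎

## C Proofs of Section 4: Query Answering

Inequalities in an additive order can be added, and the sum is strict if one of them is. In particular, for an integer $k\ge1$, we have $ku\preceq kv$ iff $u\preceq v$.

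### Section 4.1: Computing the Least Optimal Configuration

**Proof of Lemma 3.** Let $M$ be a common denominator of the solution. For each individual $a$, choose a list $\tau_a(1),\dots,\tau_a(M)$ in which each type $t$ occurs $Mx_a(t)$ times.

For $\alpha=(a,b){:}P$, list $M$ pairs with frequencies $y_\alpha$. Their first components are a rearrangement of $\tau_a$, and their second components a rearrangement of $\tau_b$. So there is a permutation $\sigma_\alpha$ of $\{1,\dots,M\}$ such that every pair $(\tau_a(i),\tau_b(\sigma_\alpha(i)))$ is $P$-compatible.

Define an ABox $\mathcal A'$ with an individual $(a,\pi)$ for each individual $a$ of $\mathcal A$ and each permutation $\pi$ of $\{1,\dots,M\}$. For every $\pi$, it contains:

- $(a,\pi){:}A$ for each $a{:}A\in\mathcal A$;
- $((a,\pi),(b,\sigma_\alpha\circ\pi)){:}P$ for each $\alpha=(a,b){:}P\in\mathcal A$.

By Lemma 1, $h(a,\pi)=\tau_a(\pi(1))$ is a configuration of $\mathcal A'$. Its exception vector is $M!\,v$. So $\mathcal A'$ is consistent and has a least optimal configuration $g'$.

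For every permutation $\theta$, the map $(a,\pi)\mapsto(a,\pi\circ\theta)$ is an automorphism of $\mathcal A'$. It must preserve $g'$, which is unique. Hence $g'(a,\pi)$ is a type $g(a)$ that does not depend on $\pi$. By Lemma 1, $g\in\mathrm{Conf}(\mathcal A)$. Moreover
$$M!\,e(g)=e(g')\preceq e(h)=M!\,v,$$
so $e(g)\preceq v$.

If $e(g)\approx v$, then $h$ is optimal, and so $g'\subseteq h$. This says that $g(a)\subseteq\tau_a(i)$ for all $a$ and $i$. ∎

**Proof of Theorem 2.** Let $g^*$ be the least optimal configuration of $\mathcal A$. A feasible rational system has a rational solution. So, by Lemma 3, $e(g^*)\preceq v$ whenever $\mathrm{LP}(\mathcal A,v)$ is feasible. Thus $V$ contains $e(g^*)$, and every $v\in V$ satisfies $v\approx e(g^*)$.

We claim that $G=g^*$. If $a{:}C\notin g^*$, the 0/1 solution given by $g^*$ shows that $a{:}C\notin G$.

Now let $a{:}C\in g^*$ and $v\in V$. Take a rational solution attaining the maximum in step 2, and let $g$ be given by Lemma 3. Then $g$ is optimal and $e(g)\approx v$. Hence $C\in g^*(a)\subseteq g(a)\subseteq t$ whenever $x_a(t)>0$. The maximum is therefore $0$, and $a{:}C\in G$.

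Every optimal world of $\mathcal A$ satisfies $\mathcal A\cup g^*$, so every returned tuple is an answer. Conversely, the universal model of $\langle\mathcal T,\mathcal A\cup g^*\rangle$ maps into a world of $\mathcal A$ with configuration $g^*$. Homomorphisms preserve the concepts in $\Gamma$, so its own configuration is $g^*$. It is therefore an optimal world, and it satisfies only the classically entailed CQs. So every answer is returned.

Since $K$ and $\Gamma$ are fixed, steps 1 and 2 solve polynomially many linear programs of polynomial size [21]. Step 3, and the test that $\mathcal A$ is consistent, are polynomial by Proposition 1. ∎

**Verification of Example 3.** Fix a consistent ABox, and write $A$ and $B$ also for their sets of asserted instances. In any world, the set $S$ of individuals in $X$ contains the asserted instances of $X$ and is closed under asserted $P$-predecessors. The world has at least
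$$c(S)=|A\setminus S|+|B\cap S|$$
exceptional individuals, and equality requires $Y$ on $S\setminus B$. For every such $S$, adding $X$ on $S$ and $Y$ on $S\setminus B$ to the ABox gives a world attaining $c(S)$.

These sets $S$ are closed under union and intersection, and
$$c(S\cap S')+c(S\cup S')=c(S)+c(S').$$
So $c$ has a least minimiser, which gives the least optimal configuration.

For a bipartite graph, the least minimiser is empty iff every set of left vertices has at least as many neighbours as members. Hall's theorem completes the argument. ∎

### Section 4.2: Finding a Decisive Order

**Proof of Theorem 3.** The implication 3 ⇒ 2 is trivial. We prove the rest in five steps.

*Step 1: conditions 1 and 2 are equivalent.* Suppose that $\preceq$ is decisive and $\mathcal U$ is a stalemate. Apply Lemma 2 to the least optimal configuration $h$ of $\mathcal U$. Since $e(h)\preceq e(g_i)$ for all $i$, the two sides in the lemma must be equal and every $g_i$ must be optimal. Then $h\subseteq g_1$, a contradiction.

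Now suppose that there is no stalemate. Enumerate the consistent ABoxes as $\mathcal A_1,\mathcal A_2,\dots$. Choose a weight vector $w^{(i)}$ for which the disjoint union of $\mathcal A_1,\dots,\mathcal A_i$ has a least optimal configuration. The optimal configurations of the union are the tuples of optimal configurations of its parts. So each of these ABoxes has a least optimal configuration for $w^{(i)}$.

By a diagonal argument, pass to a subsequence along which the sign of $w^{(i)}\cdot v$ is eventually constant for every $v\in\mathbb Z^K$. Put $u\preceq v$ iff eventually $w^{(i)}\cdot(v-u)\ge0$. This is an additive order. On the finitely many exception vectors of any given ABox, it agrees with $w^{(i)}$ for all large $i$ in the subsequence. Hence it is decisive.

*Step 2: a finite description of decisiveness.* Let $\Pi$ be a non-empty set of pairs of types, and let $\mu$ assign a positive integer to each pair. The ABox $\mathcal A_\mu$ has $\mu(p)$ individuals of *sort* $p$, for each $p\in\Pi$. Its assertions are as follows.

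- An individual of sort $(t_1,t_2)$ has all concept names in $t_1\cap t_2$, and one new concept name, which ensures that it occurs.
- For a role name $P$ of $\mathcal O$, we assert $(a,b){:}P$ whenever the sorts of $a$ and $b$ are $P$-compatible in both coordinates. This includes the case $a=b$.

Let $F_\Pi$ be the set of configurations in the case $\mu\equiv1$, viewed as maps on $\Pi$. It contains the two projections $\pi_1$ and $\pi_2$. Each $f\in F_\Pi$ lifts to a configuration of $\mathcal A_\mu$ with exception vector
$$M_f\,\mu=\sum_{p\in\Pi}\mu(p)\,e(f(p)),$$
where $M_f$ is an integer matrix. Consider the following system $\Sigma_\Pi$ in the unknown $\mu$:
$$M_{\pi_1}\mu\preceq M_f\mu\ \text{ and }\ M_{\pi_2}\mu\preceq M_f\mu\qquad\text{for all } f\in F_\Pi,$$
$$M_{\pi_1}\mu\prec M_f\mu\qquad\text{for all } f\in F_\Pi\text{ with } f\subseteq\pi_1\cap\pi_2 .$$
We claim that an additive order fails to be decisive iff one of the finitely many systems $\Sigma_\Pi$ has a solution in positive integers.

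Given $g\in\mathrm{Conf}(\mathcal A_\mu)$, choose in each sort an individual of least rank. Restricting $g$ to these individuals gives some $f\in F_\Pi$ with $M_f\mu\le e(g)$. If $g$ is contained in both lifted projections, then $f\subseteq\pi_1\cap\pi_2$.

So $\Sigma_\Pi$ says exactly that both lifted projections are optimal and that no optimal configuration is contained in both. In that case $\mathcal A_\mu$ has no least optimal configuration.

Conversely, suppose that a consistent $\mathcal A$ has no least optimal configuration. Then it has two distinct $\subseteq$-minimal optimal configurations $h_1$ and $h_2$. Give each individual $a$ the sort $(h_1(a),h_2(a))$, and form $\mathcal A_\mu$ on the same individuals. It contains every assertion of $\mathcal A$ that uses a name of $\mathcal O$. By Lemma 1,
$$h_1,h_2\in\mathrm{Conf}(\mathcal A_\mu)\subseteq\mathrm{Conf}(\mathcal A).$$
The lifted projections are $h_1$ and $h_2$, so $\mu$ solves $\Sigma_\Pi$.

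*Step 3: real parameters.* A *scheme* is a tuple $z=(E_1,\dots,E_K)$ of real $(K+1)\times K$ matrices. Let $w_i$ be the first row of $E_i$. A vector $v\in\mathbb R^K$ is:

- *null* if $E_iv=0$ for all $i$;
- *positive* if, for some $i$, we have $E_1v=\dots=E_{i-1}v=0$ and $w_iv>0$.

Write $u\prec_zv$ if $v-u$ is positive, and $u\preceq_zv$ if it is positive or null.

The scheme is *total* if, for every rational $v$ and every $i$, the equations $E_1v=\dots=E_{i-1}v=0$ and $w_iv=0$ imply $E_iv=0$. Every rational vector is then null, positive, or the negative of a positive vector. The sum of a positive vector and a positive or null vector is positive, and no null vector is positive. So a total scheme whose unit vectors are positive induces an additive order, with strict part $\prec_z$.

Conversely, every additive order $\preceq$ is induced by a total scheme in which each $\ker E_i$ is defined by rational equations. To see this, extend $\preceq$ to $L_0=\mathbb Q^K$ by scaling, and construct subspaces $L_1,L_2,\dots$ as follows.

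Suppose that $L_{i-1}$ contains some $v_0\succ0$. Then $v_0$ is not a non-negative real combination of vectors $v\preceq0$ of $L_{i-1}$, since the coefficients could be taken rational. These vectors therefore generate a proper convex cone in the real span of $L_{i-1}$. Choose a linear form $w_i$ that is non-zero on $L_{i-1}$ and non-positive on this cone. For $v\in L_{i-1}$, the inequality $w_iv>0$ then implies $v\succ0$.

Put $L_i=\{v\in L_{i-1}:w_iv=0\}$, and let the other $K$ rows of $E_i$ be rational equations defining $L_i$. The dimension drops at each step. So after at most $K$ steps we reach a subspace all of whose vectors are $\approx0$. Set the remaining matrices to zero. This scheme has the required properties.

Now let $\mathcal Z$ be the set of schemes $z$ for which the unit vectors are positive and no system $\Sigma_\Pi$, read with $\preceq_z$ and $\prec_z$, has a solution in positive *real* numbers. The set $\mathcal Z$ is defined by a first-order formula over the ordered field of reals, and this formula is computable from $\mathcal O$. By Step 2, every total scheme in $\mathcal Z$ induces a decisive order.

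Conversely, the scheme constructed above for a decisive order lies in $\mathcal Z$. Suppose that some $\Sigma_\Pi$ had a positive real solution $\mu$. Each of its conditions is witnessed by equations $E_j(M_f-M_{\pi_i})\mu=0$ and at most one strict inequality. The equations are equivalent to rational linear equations, and rational points are dense in a subspace so defined. There would thus be a positive rational solution and, after scaling, an integer one. This contradicts Step 2.

*Step 4: condition 2 implies condition 3.* By Step 3, there is a total scheme $z\in\mathcal Z$, which we regard as the vector of its entries. Totality depends only on which equations $c\cdot z=0$ with rational $c$ hold. It suffices to find an algebraic $z'\in\mathcal Z$ that satisfies exactly the same such equations.

Write $\mathbb Q(z)=\mathbb Q(x)(\alpha)$, where $x=(x_1,\dots,x_r)$ is algebraically independent and $\alpha$ is algebraic over $\mathbb Q(x)$. If $r=0$, take $z'=z$. Otherwise let $p$ be the monic minimal polynomial of $\alpha$. Choose a non-zero polynomial $s$ such that $\Lambda=\mathbb Q[x,1/s(x)]$ contains the coefficients of $p$, and $\Lambda[\alpha]$ contains the entries of $z$.

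The root $\alpha$ is simple. So for $x'\in\mathbb R^r$ near $x$, the polynomial obtained from $p$ by substituting $x'$ has a real root $\alpha'$ near $\alpha$. The assignment $x\mapsto x'$, $\alpha\mapsto\alpha'$ defines a ring homomorphism $\eta:\Lambda[\alpha]\to\mathbb R$. The point $z'=\eta(z)$ tends to $z$ as $x'$ tends to $x$.

By quantifier elimination [1], membership in $\mathcal Z$ depends on the signs of finitely many rational polynomials. Every rational polynomial that vanishes at $z$ also vanishes at $z'$. The finitely many non-vanishing ones keep their signs when $x'$ is close to $x$. So $z'\in\mathcal Z$, and the rational linear equations of $z$ hold for $z'$.

It remains to avoid new equations. Let $c$ be rational with $c\cdot z\ne0$. Consider multiplication by $c\cdot z$ on the free $\Lambda$-module $\Lambda[\alpha]$. Its determinant is non-zero, and it is a multiple of $c\cdot z$ in $\Lambda[\alpha]$ by the Cayley–Hamilton theorem. Its matrix is linear in $c$. The determinant therefore has the form $n_c(x)/s(x)^l$ with $\deg n_c<\delta$, where $l$ and $\delta\ge2$ do not depend on $c$.

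Let $\theta=2^{1/\delta^r}$ and $x_i'=q_i+\theta^{\delta^{i-1}}$, with rationals $q_i$ chosen so that $x'$ is close enough to $x$. Substituting $q_i+Y^{\delta^{i-1}}$ for the variables of $n_c$ gives a non-zero rational polynomial in $Y$ of degree less than $\delta^r$. The number $\theta$ has degree $\delta^r$, so $n_c(x')\ne0$. Hence $\eta$ does not annihilate the determinant, and $c\cdot z'\ne0$.

Thus $z'$ is an algebraic total scheme in $\mathcal Z$, and it induces a decisive order. By quantifier elimination, $\preceq_{z'}$ is defined by a fixed quantifier-free formula with integer coefficients. It is therefore decidable in polynomial time.

*Step 5: decidability.* Run two searches in parallel.

The first enumerates ABoxes and tests whether each is a stalemate. This means solving, for each configuration $h$, the linear inequalities in the proof of Lemma 2.

The second enumerates algebraic schemes and tests whether each is total and lies in $\mathcal Z$. Membership in $\mathcal Z$ is decidable by [1]. Once the entries are written in a $\mathbb Q$-basis of the number field they generate, totality becomes a finite set of inclusions between rational subspaces.

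By Steps 1–4, exactly one of the searches succeeds. ∎

## D Proofs of Section 5: Computational Complexity

### Section 5.1: The Case of Admissible Closures

**The query.** Let $\Gamma^+$ be the set of concepts in $\Gamma$ that are satisfiable with respect to $\mathcal T$. Take a new concept name $Z$ and new role names $L$ and $P_{j,C}$, for $j\in\{1,2,3\}$ and $C\in\Gamma^+$. Let $q_{\mathcal O}(x)$ be the tree-shaped CQ
$$\exists y.\ L(x,y)\wedge\bigwedge_{j,\,C}(\exists P_{j,C}.C)(y).$$

**The ABoxes.** Fix a consistent ABox $\mathcal U$ and a number $m$. Take $m$ disjoint copies of $\mathcal U$. Let $F$ be the set of facts $a{:}C$ with $a$ in one of the copies and $C\in\Gamma^+$. For $X\subseteq F^3$, the ABox $\mathcal B(X)$ consists of:

- the $m$ copies, and $o{:}Z$ for a new individual $o$;
- for each $C\in\Gamma^+$, a tree of assertions on new individuals that spells out $C$ at its root $d_C$, together with $d_C{:}Z$;
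- for every $\tau=(a_1{:}C_1,a_2{:}C_2,a_3{:}C_3)\in F^3$, a new individual $y_\tau$ with $(y_\tau,a_j){:}P_{j,C_j}$ for each $j$, and with $(y_\tau,d_C){:}P_{j,C}$ for each $j$ and $C\ne C_j$;
- the assertion $(o,y_\tau){:}L$ for each $\tau\in X$.

By Lemma 1, all the $\mathcal B(X)$ are consistent and have the same individuals and configurations. Each configuration is an element of $\mathrm{Conf}(\mathcal U)^m$ together with an independent assignment of types to the other individuals.

Fix a counting closure. Let $S\subseteq\mathrm{Conf}(\mathcal U)^m$ be the set of restrictions of optimal configurations to the copies. It is non-empty and does not depend on $X$. It has two further properties.

**(S1)** *If $s\in S$, $s'\in\mathrm{Conf}(\mathcal U)^m$ and $e(s')\le e(s)$, then $e(s')=e(s)$ and $s'\in S$.*

To see this, replace $s$ by $s'$ in an optimal configuration and use monotonicity. In particular, $S$ is closed under permuting the copies.

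**(S2)** *$\mathcal B(X)\mid\!\sim q_{\mathcal O}(o)$ fails iff some $s\in S$ contains no triple of $X$ in full.*

Indeed, a world containing all three facts of some $\tau\in X$ satisfies $q_{\mathcal O}(o)$. Conversely, take an optimal world containing no such triple, and shrink the new roles to their asserted edges. The configuration is unchanged, and $q_{\mathcal O}(o)$ is false.

We say that the triples in $X$ are *forbidden*. By repeating entries, we can also forbid single facts and pairs of facts. Below, "minimal" refers to $\subseteq$.

**Lemma D.1.** *Suppose that $S$ is closed under permuting the copies and satisfies (S2). Suppose that we are given a minimal $s\in S$ in which two distinct configurations of $\mathcal U$ each occupy at least $n$ copies. Then, for any 3-CNF with $n$ variables, we can compute in polynomial time a set $X$ such that the formula is satisfiable iff $\mathcal B(X)\mid\!\sim q_{\mathcal O}(o)$ fails.*

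*Proof.* Let $h\ne h'$ be the two configurations. Assign to each variable its own pair of copies, one carrying $h$ and the other $h'$. For a truth assignment $\beta$, obtain $s_\beta$ from $s$ by swapping the two configurations in the pairs of the false variables. Every $s_\beta$ is a minimal element of $S$.

Let $F_i^1$ and $F_i^0$ be the sets of facts on the $i$-th pair without and with the swap. Since $h\ne h'$, neither contains the other. Choose a fact $p_i^b\in F_i^b\setminus F_i^{1-b}$ for $b=0,1$. Forbid:

1. every fact that belongs to no $s_\beta$;
2. for each $i$, every pair of a fact in $F_i^1\setminus F_i^0$ and a fact in $F_i^0\setminus F_i^1$;
3. for each clause, the triple of the facts $p_i^b$ given by the values that falsify its literals.

If $\beta$ satisfies the formula, then $s_\beta$ contains nothing forbidden. Conversely, let $s'\in S$ contain nothing forbidden. By 1 and 2, $s'\subseteq s_\beta$ for some $\beta$. By minimality, $s'=s_\beta$. By 3, $\beta$ satisfies the formula. Now apply (S2). ∎

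**Proof of Theorem 4.** By Theorem 1, the given closure is a counting closure. We decide 3-SAT with an oracle for $q_{\mathcal O}$.

Let $\mathcal U$ be a stalemate and $c=|\mathrm{Conf}(\mathcal U)|$. Fix a list as in Lemma 2 for each configuration of $\mathcal U$, and let $k$ bound the lengths of these lists. Given a 3-CNF with $n$ variables, put $m=(k+2)cn$.

*Minimising with the oracle.* By (S2), one oracle call tells whether a given $H\subseteq F$ includes a member of $S$: forbid the facts outside $H$. Suppose that it does. Go through the facts of $H$, deleting each one whenever the remaining set still includes a member of $S$. The final set is a minimal member of $S$ contained in the original $H$.

*Finding two frequent configurations.* Start from $H=F$ and compute a minimal $s\in S$. Call a configuration of $\mathcal U$ *frequent* if it occupies at least $n$ copies. At least one is frequent in $s$. If two are, apply Lemma D.1.

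Suppose that $h$ is the only frequent one. It occupies all but fewer than $cn$ copies, and hence more than $(k+1)cn$. Take $cn$ disjoint groups of these copies, each as long as the list $g_1,g_2,\dots$ fixed for $h$. Replace each group by that list, and call the result $s'$.

We have $e(s')\le e(s)$. By (S1), equality holds and $s'\in S$. Lemma 2 then gives $h\not\subseteq g_1$. In $s'$, at least $cn$ copies carry $g_1$, and at least $cn$ still carry $h$.

Compute a minimal $s''\in S$ with $s''\subseteq s'$. If it has two frequent configurations, apply Lemma D.1. Otherwise its only frequent configuration $h''$ occupies all but fewer than $cn$ copies. So it occupies a copy that carried $g_1$ in $s'$, and also one that carried $h$. Hence
$$h''\subseteq h\cap g_1\subsetneq h .$$
Repeat the argument with $s''$ in place of $s$. The frequent configuration shrinks strictly in each round, so Lemma D.1 applies after at most $c$ rounds.

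Since $c$ and $k$ are constants, the whole computation takes polynomial time. ∎

**Proof of Theorem 5.** Part 1 follows from Theorems 1–3. Part 2 is Theorem 4. Decidability is part of Theorem 3. ∎

**Proof of Corollary 1.** The first claim is Theorem 2. If the order is not decisive, some ABox $\mathcal U$ has two distinct minimal optimal configurations $h$ and $h'$. Put $m=2n$. By additivity, $S$ is the set of all $m$-tuples of optimal configurations of $\mathcal U$. So $(h,h',\dots,h,h')$ is minimal in $S$, and Lemma D.1 gives a many-one reduction from unsatisfiability. ∎

The same argument gives the claim about the sceptical semantics in Example 2. Let $\mathcal U$ be the ABox of that example. Its configurations with a minimal profile have no least element. Let $S$ be the set of all $m$-tuples of these configurations. Then (S2) holds for the sceptical semantics with the same proof, and Lemma D.1 applies.

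### Section 5.2: The Case of Preferential Closures

**Proof of Theorem 6.** For $\mathcal O^*$ we have $K=1$, and an individual is exceptional iff it is in $A$ but not in $\mathit{On}$. We first derive two consequences of the postulates.

**(a)** *If $\varphi$ has a world with a profile $\rho'$ strictly below $\rho$, then $\varphi\mid\!\sim\neg\chi_\rho$.*

Put $\gamma=\chi_\rho\vee\chi_{\rho'}$. By (Con), $\varphi\wedge\gamma\mid\!\sim\neg\chi_\rho$. By Reflexivity and Right Weakening, $\varphi\wedge\neg\gamma\mid\!\sim\neg\chi_\rho$. Now use Or and Left Equivalence.

**(b)** *Let $\theta_k$ say that more than $k$ individuals are exceptional. If $\varphi$ has a world with exactly $k$ exceptional individuals, then $\varphi\mid\!\sim\theta_k$ fails.*

Suppose that it holds. Let $\Phi$ be the disjunction of $\sigma\varphi$ over all permutations $\sigma$ of $N$. The sentence $\theta_k$ is symmetric up to equivalence, so (An) and Or give $\Phi\mid\!\sim\theta_k$.

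Every profile with exactly $k$ exceptions occurs in a world of $\Phi$, and every profile with more lies strictly above one of these. So (a) and And give $\Phi\mid\!\sim\neg\theta_k$. Hence $\Phi\mid\!\sim\bot$. By Right Weakening and Cautious Monotonicity, $\Phi\wedge\chi_\rho\mid\!\sim\bot$ for any profile $\rho$ with exactly $k$ exceptions. This contradicts (Con).

*The reduction.* Take a 3-CNF with variables $x_1,\dots,x_n$. A set of literals is *bad* if it is a complementary pair, or consists of the complements of the literals of a clause. Build an ABox $\mathcal A$ as follows.

- For each literal there are two individuals, its *copies*, both asserted to be in $A$.
- Write each bad set as a triple $(\ell_1,\ell_2,\ell_3)$, repeating a literal if necessary. Add a new individual with a $P_j$-edge to both copies of $\ell_j$, for each $j$.
- Add $v_0,\dots,v_n$, with $v_0{:}\mathit{Done}$ and $v_n{:}A$. For $i\ge1$, add $(v_i,v_{i-1}){:}\mathit{Prev}$, and $\mathit{Val}$-edges from $v_i$ to the four copies of $x_i$ and $\neg x_i$.

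In a world of $\mathcal A$, call a literal *chosen* if one of its copies is in $\mathit{On}$. No bad set consists entirely of chosen literals. If every variable has a chosen literal, then $v_n$ is in $\mathit{Done}$, and so not in $\mathit{On}$.

Suppose that the formula is satisfiable. Put both copies of each true literal in $\mathit{On}$, and all the $v_i$ in $\mathit{Done}$. This gives a world with exactly $2n+1$ exceptions.

In a world with $v_n$ in $\mathit{On}$, some variable has no chosen literal. Such a world has at least $2(n-1)+4=2n+2$ exceptions. So $\mathcal A\mid\!\sim v_n{:}\mathit{On}$ would imply $\mathcal A\mid\!\sim\theta_{2n+1}$, contradicting (b).

Suppose that the formula is unsatisfiable. Take any world of $\mathcal A$ in which $v_n$ is not in $\mathit{On}$. Some variable has no chosen literal, since otherwise the chosen literals would satisfy the formula. Let $x_i$ be the first such variable.

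Read $\mathcal A$ as an interpretation. Put in $\mathit{On}$ the same literal copies as in the given world, together with $v_n$. Put $v_0,\dots,v_{i-1}$ in $\mathit{Done}$. This is a world of $\mathcal A$ with a strictly smaller profile. By (a), the profile of every world of $\mathcal A$ without $v_n{:}\mathit{On}$ is therefore excluded. Reflexivity, And and Right Weakening give $\mathcal A\mid\!\sim v_n{:}\mathit{On}$.

Thus $\mathcal A\mid\!\sim v_n{:}\mathit{On}$ iff the formula is unsatisfiable. ∎
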